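# Socially optimal dynamic pricing of high-occupancy-toll lanes at a bottleneck, and welfare guarantees independent of values of time

Claude

*Autonomous unpublished manuscript*

## Abstract

High-occupancy-toll (HOT) lanes are usually priced so that they stay full and free of queues. An operator can aim at this "ideal state" without knowing the drivers' values of time (VOTs). In this study we determine the social optimum when VOTs differ and demand varies over time, and how much of its welfare gain can be secured by a target that does not depend on VOTs.

We use point queue models for one bottleneck over a complete peak period. Demand is exogenous, has a constant composition, and always allows the HOT lanes to be exactly filled. High-occupancy vehicles (HOVs) value time at least as much as the average single-occupancy vehicle. Under these assumptions we prove three results. First, the optimal time saving on the HOT lanes is the upper envelope of the rescaled copies of one explicit curve that fit below the time saving of the ideal state. Second, if demand is known and single-peaked, one schedule of time savings obtains at least $8/\pi^2\approx81\%$ of the optimal gain for all VOT distributions at once. This constant is best possible for all capacities and every positive HOV share. Third, without a demand forecast, holding the HOT queue at half of its untolled length secures $1/4$ of the optimal gain, whereas the ideal state may obtain none of it. No scheme without a forecast guarantees more for all HOV shares, even if it knows the VOT distribution. A feedback price that does not use the distribution implements any schedule with arbitrarily small loss.

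## 1 Introduction

HOT lanes admit HOVs for free and sell the remaining capacity to single-occupancy vehicles (SOVs). Most dynamic pricing schemes try to keep these lanes both fully used and uncongested. Yin and Lou (2009) and Wang, Jin and Yin (2020) designed such schemes for the logit lane-choice model. Gardner, Bar-Gera and Boyles (2013) did so for a known distribution of VOTs. Jin, Wang and Lou (2020) called the target the *ideal state* and proposed a controller for it that needs neither the type of the lane-choice model nor its parameters. Martínez and Jin (2024) carried this approach to corridors.

Whether the ideal state is the right target is a separate question. Jin, Wang and Lou (2020, Theorem 4.1) argued that it approximately minimizes the users' total cost. Their argument assumes a common VOT and nearly constant demand, counts tolls as costs, and compares only operations with no HOT queue. They asked what happens with other lane-choice models, and for a scheme that optimizes social welfare directly. Social welfare depends on the whole VOT distribution, so it is not clear that such a scheme can keep the independence that makes their controller attractive.

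The closest earlier work treats heterogeneity or exogenous time-varying demand, but not both. Small and Yan (2001) and Verhoef and Small (2004) studied the welfare effects of express lanes with heterogeneous VOTs in static models. Laval, Cho, Muñoz and Yin (2015) studied two parallel bottlenecks with time-varying demand. They showed that many pricing strategies minimize total delay, so that the operator is free to divide this delay between the two facilities. Van den Berg and Verhoef (2011) and Hall (2018) priced part of a road with heterogeneous users, in the different setting where users choose their departure times. Jalota, Di and Elmachtoub (2026) proved constant-factor guarantees for static tolls with a common VOT.

In this study we use the freedom identified by Laval et al. to minimize VOT-weighted delay. The gain of an operation is the reduction of this cost relative to charging no toll. Under assumptions (A1)–(A3) of Section 2, the results are as follows.

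1. We solve the welfare problem exactly for every demand pattern and VOT distribution (Theorem 4.1). This gives a necessary and sufficient condition for the ideal state to be optimal.
2. For known single-peaked demand, a schedule independent of VOTs can guarantee the fraction $8/\pi^2$ of the optimal gain, and no larger fraction (Theorem 5.1). For demand with several peaks we prove only $1/2$.
3. Without a forecast, the best guarantee valid for all HOV shares is $1-\sigma$ for $\sigma\le1/2$ and $1/(4\sigma)$ for $\sigma\ge1/2$, where $\sigma\in(0,1]$ measures the range of demand (Theorem 6.1). The ideal state attains it exactly when $\sigma\le1/2$.
4. Every schedule can be implemented, up to an arbitrarily small loss, by a feedback price independent of VOTs (Theorem 6.2).

Several ideas come from other fields. The envelope in Theorem 4.1 resembles the description of planar Cheeger sets as unions of discs (Kawohl and Lachand-Robert, 2006). Its generating curve is a generalized sine in the sense of Lokutsievskiy (2019), and the proof uses the classical method of fields of extremals. Approximating many concave objectives at once is a theme of Goel and Meyerson (2006). The proportional schedules of Section 6 are akin to the one-parameter strategies of Laval et al. (2015) and the fixed-fraction policies of Shaviv and Özgür (2016).

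Sections 2 and 3 give the model and reduce it to a variational problem, which Section 4 solves. Section 5 treats known demand and unknown VOTs. Section 6 removes the forecast and presents the feedback price. Section 7 gives an example, and Section 8 lists open problems.

## 2 Variables and traffic flow model

### 2.1 Variables and assumptions

There is one bottleneck on the HOT lanes and one on the general purpose (GP) lanes, with equal free-flow times. We write $\theta$ for a VOT and reserve $\pi$ for the usual constant.

- $C_1$ and $C_2$ are the HOT and GP capacities, $C=C_1+C_2$, and $c=C_1/C$.
- $q(t)$ is the total demand on $[0,T]$, which is exogenous, bounded and measurable. The HOV and SOV demands are $q_1(t)$ and $q_2(t)$.
- $w_1(t)$ and $w_2(t)$ are the queueing times, both zero at $t=0$. The *time saving* is $w=w_2-w_1$.
- $u(t)\ge0$ is the price, and $p(t)$ is the proportion of SOVs that pay it. HOVs always use the HOT lanes.

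The following assumptions hold throughout.

**(A1) Complete peak.** The function $V(t)=C^{-1}\int_0^t(q(s)-C)\,ds$ is positive on $(0,T)$, and $V(T)=0$.

**(A2) Feasible ideal state.** We have $q_1(t)\le C_1\le q(t)$. Equivalently, the paying proportion $p^*=(C_1-q_1)/q_2$ that exactly fills the HOT lanes lies in $[0,1]$.

**(A3) Constant composition.** We have $q_1=hq$ with $0\le h<c$. The VOTs of SOVs have a fixed distribution $F$ on $(0,\infty)$ with finite mean $\bar\theta$. The mean VOT per HOV is $\theta_H\ge\bar\theta$.

### 2.2 Point queue models

The queues follow the point queue model (Vickrey, 1969; Jin, 2015):
$$
\dot w_1=\frac{q_1+pq_2}{C_1}-1,\qquad \dot w_2=\frac{(1-p)q_2}{C_2}-1. \tag{1}
$$
When a queue is empty, the corresponding right-hand side is replaced by its positive part. Hence
$$
cw_1+(1-c)w_2\ge V, \tag{2}
$$
with equality as long as no capacity has been left unused.

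Define
$$
a=\frac{c-h}{1-h},\qquad b=1-a,\qquad \kappa=\frac{C_1C_2}{C},\qquad x(t)=\frac1\kappa\int_0^tq_2(s)\,ds .
$$
We use the scaled SOV count $x\in[0,X]$ as the clock, where $X=x(T)$. A prime denotes a derivative. When no capacity is left unused, (1) gives
$$
w'=a-p. \tag{3}
$$
Without a toll, $p=a$ and $w_1=w_2=V$. In the ideal state, $p=p^*$, $w_1=0$, and the time saving is
$$
W=\frac{V}{1-c},\qquad W'=a-p^*\in[-b,a]. \tag{4}
$$
The slope $W'$ is an increasing function of the demand $q$.

## 3 Lane-choice model and social cost

Lane choices follow the vehicle-based user equilibrium of Jin, Wang and Lou (2020). An SOV pays if $\theta w>u$ and does not pay if $\theta w<u$. Indifferent vehicles may be split in any way. Let $z(p)$ be the upper $p$-quantile of $F$, and let $m(p)=\int_0^pz(s)\,ds$. The price $u=z(p)w$ induces the proportion $p$.

The time saving cannot become negative, since then $p=0$ and $\dot w>0$. An *operation* is therefore a measurable function $p$ with values in $[0,1]$ for which $w\ge0$. Tolls are transfers, so its social cost is
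$$
J=\int_0^Tq_2\left[\Pi w_1+(\bar\theta-m(p))w\right]dt,\qquad \Pi=\bar\theta+\frac{h\theta_H}{1-h}.
$$
Its *gain* is $(J_0-J)/\kappa$, where $J_0$ is the cost without a toll.

A *schedule* is a Lipschitz function $w$ on $[0,X]$ with $0\le w\le W$ and $-b\le w'\le a$. Define
$$
\varphi(v)=m(a-v)-(a-v)\bar\theta+hb(\theta_H-\bar\theta),\qquad G_\varphi(w)=\int_0^Xw\,\varphi(w')\,dx. \tag{5}
$$

**Lemma 3.1.** *Every schedule $w$ is the time saving of an operation with $w_1=(1-c)(W-w)$ and gain $G_\varphi(w)$. Conversely, the gain of any operation is at most $G_\varphi(\tilde w)$, where $\tilde w=(V-w_1)^+/(1-c)$ is a schedule.*

*Proof.* The gain is the integral over $x$ of
$$
\Pi(V-w_1)-(\bar\theta-m(p))w. \tag{6}
$$
Given a schedule, take $p=a-w'$. Then $w_1=V-(1-c)w$ and $w_2=V+cw$ are nonnegative and solve (1). Since $c=a+hb$, expression (6) equals $w\varphi(w')-\bar\theta ww'$. The last term integrates to zero.

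Given an operation, we have $\tilde w\le W$, and (2) gives $\tilde w\le w$. Let $\tilde p=p$ where $w_1>0$, and $\tilde p=\max\{p,p^*\}$ where $w_1=0$. Almost everywhere on $\{\tilde w>0\}$ we have $\tilde w'=a-\tilde p$, so $\tilde w$ is a schedule. On this set (6) is at most $\tilde w\varphi(\tilde w')-\bar\theta\tilde w\tilde w'$, because $m(p)\le m(\tilde p)\le\bar\theta$. Elsewhere $w_1\ge V$, and (6) is nonpositive. ∎

The function $\varphi$ is continuous, concave and nonnegative on $[-b,a]$. It vanishes identically only when $F$ is a point mass and $\theta_H=\bar\theta$. Then all schedules have zero gain, and we exclude this case. Let $\mathcal C$ be the set of all nonzero functions with these three properties. If $F$ has two values and $\theta_H=\bar\theta$, then $\varphi$ is a multiple of
$$
\min\{1-v/a,\ M(1+v/b)\}, \tag{7}
$$
and every $M>0$ arises in this way.

A *ceiling* is a Lipschitz function with slopes in $[-b,a]$ that is positive on a bounded open interval and zero at its ends. The function $W$ is a ceiling, and schedules can be defined below any ceiling. Let $G_\varphi^*(W)$ be the supremum of $G_\varphi$ over the schedules below $W$. It is continuous in $\varphi$ for the uniform norm.

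**Lemma 3.2.** *Let $W$ be a ceiling.*

*(i) For $\varphi\in\mathcal C$, we have $G^*_\varphi(W)\le\varphi(0)\int W\,dx$.*

*(ii) $G_\varphi$ is upper semicontinuous under uniform convergence and has a unique maximizer.*

*(iii) Let $Q$ be a real function on $\mathcal C$. Suppose that $G^*_{\sum t_i\varphi_i}(W)\ge\sum t_iQ(\varphi_i)$ for all finite families with $t_i>0$. Then one schedule satisfies $G_\varphi(w)\ge Q(\varphi)$ for all $\varphi\in\mathcal C$.*

*Proof.* For (i), bound $\varphi$ by a supporting line at $0$ and use $\int ww'=0$.

For (ii), define the convex function
$$
N(k)=\max_{-b\le v\le a}\{\varphi(v)+kv\}\ \ge\ \max\{\varphi(0),ak,-bk\}>0. \tag{8}
$$
With $y=w^2/2$, we have
$$
w\varphi(w')=\inf_k\left\{N(k)\sqrt{2y}-ky'\right\}. \tag{9}
$$
The constraints become $0\le y\le W^2/2$ and $-b\sqrt{2y}\le y'\le a\sqrt{2y}$, which define a convex set. Since $N\ge\varphi(0)>0$, (9) shows that $G_\varphi$ is strictly concave in $y$.

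The schedules form a compact set in the uniform norm. Uniform convergence of schedules implies weak convergence of their derivatives, so concavity of $\varphi$ gives upper semicontinuity. This proves (ii).

For (iii), fix $\varphi_1,\dots,\varphi_n$. The vectors dominated by $(G_{\varphi_i}(w))_i$ for some schedule $w$ form a closed convex set. If $(Q(\varphi_i))_i$ were outside it, a separating hyperplane would have nonnegative coefficients and contradict the hypothesis. Compactness and (ii) extend the conclusion from finite families to $\mathcal C$. ∎

## 4 The social optimum

### 4.1 Arches

By (8), the integrals
$$
\chi(k)=\int_k^\infty\frac{ds}{N(s)^2},\qquad \ell=\chi(-\infty)
$$
are finite. Define $A$ on $[0,\ell]$ by
$$
A(\chi(k))=\frac1{N(k)},\qquad A(0)=A(\ell)=0. \tag{10}
$$
Its slope at $\chi(k)$ is $N'(k)$ wherever this derivative exists. Thus $A$ is concave, with slope $a$ at the left end and $-b$ at the right end.

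The *arch* with start $\alpha$ and size $E$ is the function $E\,A((x-\alpha)/E)$ on its *base* $[\alpha,\alpha+\ell E]$, extended by zero. It *fits* if its base lies in $[0,X]$ and it lies below $W$. If one base contains another, the two arches are homothetic about a point of the larger base. By concavity, the smaller arch then lies below the larger one. We call this property *nesting*. Let $E(\alpha)$ be the largest size that fits with start $\alpha\in(0,X)$.

For the function (5) and $z=\bar\theta+k$, we have
$$
N(k)=b\,\mathbb E(\theta-z)^++a\,\mathbb E(z-\theta)^++hb(\theta_H-\bar\theta).
$$
Along an arch, the SOVs that pay are those with VOT above $z$. This threshold falls over time, and the product $wN(z-\bar\theta)$ stays constant.

### 4.2 The optimal schedule

**Theorem 4.1.** *For every ceiling $W$ and every $\varphi\in\mathcal C$, the optimal schedule is the upper envelope $w^*$ of all arches that fit, and*
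$$
G^*_\varphi(W)=\int_0^XE(\alpha)\,d\alpha. \tag{11}
$$
*In particular, under (A1)–(A3), the proportion $p=a-(w^*)'$, induced by the price $z(p)w^*$, minimizes the social cost among all operations.*

*Proof.* The envelope is a schedule. In Steps 1–3 we assume that $\varphi$ is *regular*: strictly concave, differentiable on $(-b,a)$, and with infinite slopes at both ends. Then $N$ is $C^1$ and strictly convex, and $A$ is strictly concave. Nesting of distinct arches is strict in the interior of the larger base.

*Step 1: order of arches.* Along an arch $B$, the parameter $k$ in (10) satisfies $B'=N'(k)$ and $k'=-N(k)/B$. The values of $B$ and $k$ at one point determine the arch.

For two distinct arches, let $Z=(k_1-k_2)(B_1^2-B_2^2)/2$ on the overlap of their open bases. Write $N_i=N(k_i)$. Convexity of $N$ gives
$$
\begin{aligned}
Z'&\ge(B_1-B_2)(N_1-N_2)-\left(\frac{N_1}{B_1}-\frac{N_2}{B_2}\right)\frac{B_1^2-B_2^2}{2}\\
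&=\frac{(B_1-B_2)^2}{2}\left(\frac{N_1}{B_1}+\frac{N_2}{B_2}\right).
\end{aligned}
$$
The inequality is strict if $k_1\ne k_2$. Hence $Z'>0$, and the arches meet at most once in the overlap. This implies the following property.

**(O)** Suppose that $B_2$ starts later than $B_1$, and that $B_2(x)\ge B_1(x)$ at an interior point $x$ of the base $[\alpha_1,\beta_1]$ of $B_1$. Then $B_2>B_1$ on $(x,\beta_1]$.

Indeed, strict nesting forces $B_2$ to end after $\beta_1$, so $B_2(\beta_1)>B_1(\beta_1)$. The arches have already met by $x$ and cannot meet again.

*Step 2: contacts.* For $0<\alpha<X$, let $B_\alpha$ be the arch with start $\alpha$ and size $E(\alpha)$. A *contact* is a point of its base where it equals $W$. A contact exists, since otherwise the arch could be enlarged. Every contact exceeds $\alpha$, because $W(\alpha)>0$.

Conversely, by strict nesting, a fitting arch with a contact is the largest one for its start. Taking limits shows that $E$ is continuous on $(0,X)$ and that limits of contacts are contacts.

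By nesting, $\alpha+\ell E(\alpha)$ is nondecreasing. Thus $B_\alpha$ has a limit $B_0$, possibly of size zero, as $\alpha\downarrow0$. We count $0$ among the contacts of $B_0$.

If $\alpha<\tilde\alpha$, no contact $\tilde x$ of $B_{\tilde\alpha}$ lies strictly before a contact $x$ of $B_\alpha$. Otherwise (O), applied at $\tilde x$, would give $B_{\tilde\alpha}(x)>W(x)$. Let $\Gamma$ consist of $(X,X)$ and the pairs $(\alpha,x)$ with $x$ between the first and last contacts of $B_\alpha$. By these facts, $\Gamma$ is a continuous nondecreasing curve from $(0,0)$ to $(X,X)$.

We claim that $w^*(x)=B_\alpha(x)$ on $\Gamma$. This is clear at a contact. Suppose that a fitting arch $B$ exceeds $B_\alpha$ at a point $x$ between contacts $x^-<x<x^+$. If $B$ starts later than $B_\alpha$, (O) gives $B(x^+)>W(x^+)$. If it has the same start, strict nesting gives the same contradiction. If it starts earlier, (O) applied at $x^-$ gives $B_\alpha(x)>B(x)$. The claim follows.

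*Step 3: optimality.* Every point $(r,w)$ of the cone $0<w<ar$ can be written uniquely as $(E\chi(k),E/N(k))$. The Jacobian of this map is $EN^{-2}(A-\chi A')>0$, so $E$ and $k$ are $C^1$ functions of $(r,w)$. Put $S=(Er-kw^2)/2$. Since $E\,dr=r\,dE-w^2dk$, we get
$$
dS=E\,dr-kw\,dw .
$$
As $w\downarrow0$ with $r>0$, we have $E\to r/\ell$ and $kw\to-r/(\ell b)$. So $S$ is $C^1$ up to this boundary. By (8),
$$
w\varphi(v)\le E-kwv, \tag{12}
$$
with equality when $v=N'(k)$. In particular, $S(r,w)$ is the gain along the arch from the origin to $(r,w)$. Therefore $0\le S\le ar^2\max\varphi/2$.

Let $w$ be either $w^*$ or a schedule multiplied by a factor less than one. Away from the ends of $\Gamma$ we have $0\le w(x)<a(x-\alpha)$. For $\alpha>0$, this holds at the first contact and persists because $w'\le a$. For $\alpha=0$, it follows from the choice of $w$.

Parametrize $\Gamma$ by $\alpha+x$, so that both coordinates are Lipschitz. Then
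$$
d\big[S(x-\alpha,w(x))\big]=(E-kww')\,dx-E\,d\alpha\ \ge\ w\varphi(w')\,dx-E(\alpha)\,d\alpha . \tag{13}
$$
The first term is bounded by (12). For the second, all but countably many $B_\alpha$ have a single contact $x$. There $w(x)\le B_\alpha(x)$, so $E\le E(\alpha)$.

The function $S$ tends to zero at both ends of $\Gamma$. Integrating (13) gives $G_\varphi(w)\le\int E(\alpha)\,d\alpha$. Letting the factor tend to one extends this bound to all schedules.

For $w=w^*$, Step 2 gives $E=E(\alpha)$ on $\Gamma$. Also, $w^*$ touches $B_\alpha$ from above at $x$, so $(w^*)'=N'(k)$ for almost every $x$. Hence (13) is an equality, and $w^*$ attains the bound.

*Step 4: general $\varphi$.* Add $n^{-1}\sqrt{(a-v)(v+b)}$ to the $n$th Bernstein polynomial of $\varphi$. This gives regular functions $\varphi_n\to\varphi$ uniformly. By (8) and dominated convergence, $\ell_n\to\ell$ and $A_n\to A$ uniformly.

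Fix $\delta>0$, and shrink any base by the factor $1-\delta$ about its midpoint. For large $n$, concavity shows that the $\varphi_n$-arch on the shrunken base lies below the $\varphi$-arch on the original base. The same holds with $\varphi$ and $\varphi_n$ exchanged. By scaling, the required $n$ does not depend on the base.

The integral in (11) is $1/\ell$ times the integral, over midpoints, of the length of the longest fitting base. Thus these integrals converge, and the envelopes converge uniformly. Lemma 3.2(ii) and continuity of $G^*_\varphi$ in $\varphi$ give the result for $\varphi$. The statement about operations follows from Lemma 3.1. ∎

**Corollary 4.2.** *The ideal state is socially optimal if and only if every point $(x,W(x))$ with $0<x<X$ lies on a fitting arch. If $F$ has no atoms, a downward jump of demand inside $(0,T)$ makes the ideal state suboptimal.*

*Proof.* The first statement follows from Theorem 4.1 and uniqueness, since the supremum defining $w^*$ is attained. If $F$ has no atoms, then $N$ and the arches are $C^1$. An arch therefore cannot touch a concave corner of $W$ from below. ∎

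By contrast, the ideal state cannot be improved while demand is rising, if the final queues are held fixed.

**Lemma 4.3.** *Suppose that $W$ is convex on $[0,x_0]$ and that a schedule satisfies $w(x_0)=W(x_0)$. Then $\int_0^{x_0}w\varphi(w')\,dx\le\int_0^{x_0}W\varphi(W')\,dx$ for every $\varphi\in\mathcal C$.*

*Proof.* By Bernstein approximation we may take $\varphi$ to be a concave polynomial. Then $k=-\varphi'(W')$ is bounded and nondecreasing, and it attains the infimum in (9) for $W$. Integrating by parts, the left side minus the right side is at most
$$
\int_0^{x_0}(w-W)N(k)\,dx+\frac12\int_0^{x_0}(w^2-W^2)\,dk\le0. \qquad ∎
$$

## 5 Schedules independent of values of time

In this section the operator knows the demand but not the VOTs. We write $\rho=8/\pi^2$. Demand is *single-peaked* if it is first nondecreasing and then nonincreasing, where the first phase may be empty.

**Theorem 5.1.** *Assume (A1)–(A3).*

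*(i) For every single-peaked demand there is a schedule $w^\circ$, depending only on $q,h,C_1,C_2$, such that $G_\varphi(w^\circ)\ge\rho\,G_\varphi^*(W)$ for all $\varphi\in\mathcal C$. It therefore obtains the fraction $\rho$ of the optimal gain for every $F$ and $\theta_H$.*

*(ii) For all $C_1,C_2$ and $0<h<c$, there is a demand with one high level followed by one low level for which $\rho$ cannot be improved. This remains true if the schedule may be random and only two-valued $F$ are considered.*

By Lemma 3.2(iii), part (i) follows from the inequality
$$
G^*_\varphi(W)\ge\rho\sum_iG^*_{\varphi_i}(W)\qquad\text{whenever }\varphi=\varphi_1+\dots+\varphi_n,\quad\varphi_i\in\mathcal C. \tag{14}
$$
We prove (14) first for triangular ceilings, then for concave ceilings, and then for single-peaked demand.

### 5.1 Two-level demand

Here $W$ is a triangle on a base $[0,L]$, with slopes $a_1\in(0,a]$ and $-b_1\in[-b,0)$. Put
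$$
\xi=x-\frac w{a_1},\qquad \eta=x+\frac w{b_1},\qquad \gamma=\frac{a_1b_1}{a_1+b_1}.
$$
Then $w=\gamma(\eta-\xi)$. Schedules with slopes in $[-b_1,a_1]$ correspond to nondecreasing paths from $(0,0)$ to $(L,L)$ with $\xi\le\eta$.

Define $\Phi(1-v/a_1,1+v/b_1)=\varphi(v)$ for these slopes, and extend $\Phi$ to the nonnegative quadrant by homogeneity of degree one. It is concave and nonnegative, hence nondecreasing in each argument. We have
$$
G_\varphi(w)=\gamma\int(\eta-\xi)\,\Phi(d\xi,d\eta). \tag{15}
$$

We also use the following observation. On its base, an arch with start $\alpha$ and size $E$ lies below a line $vx+d$ exactly when
$$
E\mu(v)\le v\alpha+d,\qquad \mu(v)=\max_{0\le x\le\ell}\{A(x)-vx\}. \tag{16}
$$

**Lemma 5.2.** *Let $I(\varphi)=\gamma\int_0^L\Phi(\tau,L-\tau)\,d\tau$. Then $G^*_\varphi(W)\le I(\varphi)$. The sine schedule*
$$
\xi=\frac L\pi(s-\sin s),\qquad \eta=\frac L\pi(s+\sin s),\qquad 0\le s\le\pi, \tag{17}
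$$
*has gain exactly $\rho I(\varphi)$ for every $\varphi\in\mathcal C$.*

*Proof.* By (16), the fitting pairs $(\alpha,E)$ form a convex set. The regions below these arches are homothetic copies of one convex set, so their union is convex. Thus $w^*$ is concave. It lies below $W$ and has the same endpoints, so its slopes lie in $[-b_1,a_1]$ and (15) applies.

Write $\eta-\xi=\int_0^L\mathbf 1\{\xi<\tau<\eta\}\,d\tau$. On the part of the path where $\xi<\tau<\eta$, the coordinate $\xi$ increases by at most $\tau$, and $\eta$ by at most $L-\tau$. By Jensen's inequality, the integral of $\Phi$ over that part is at most $\Phi(\tau,L-\tau)$. This gives the upper bound.

The gain of (17) is
$$
\frac{2\gamma L^2}{\pi^2}\int_0^\pi\Phi(1-\cos s,1+\cos s)\sin s\,ds .
$$
The substitution $\tau=L(1-\cos s)/2$ turns this into $8I(\varphi)/\pi^2$. ∎

Since $I$ is linear in $\varphi$, (14) holds for triangles.

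### 5.2 Nonincreasing demand

**Lemma 5.3.** *Inequality (14) holds for every concave ceiling.*

*Proof.* Let $\bar E_\varphi(U)$ be the largest size of a $\varphi$-arch that fits below $U$. We first show that every concave ceiling $U$ satisfies
$$
\bar E_\varphi(U)\ge\rho\sum_i\bar E_{\varphi_i}(U). \tag{18}
$$
If $U$ is a triangle with base length $L$, the fitting pairs $(\alpha,E)$ form a triangle by (16). Then (11) gives $G^*_\varphi(U)=L\bar E_\varphi(U)/2$, so (18) follows from (14) for triangles. If $U$ is replaced by a horizontal line of height $H$, the largest size is $H\min N=H\varphi(0)$. This is additive in $\varphi$, so (18) holds again.

A general concave $U$ is the infimum of its tangent lines. For fixed $E$, condition (16) bounds $\alpha$ from below for each rising tangent, and from above for each falling tangent. These bounds are compatible exactly when they are pairwise compatible. Hence $\bar E_\varphi(U)$ is the infimum of $\bar E_\varphi$ over the triangles formed by such pairs of tangents, together with the horizontal tangent if there is one. Each of these lies above $U$ and satisfies (18). Therefore $U$ satisfies (18).

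Now let $W$ be concave. By (16), the starts at which size $E$ fits form a closed interval. Its length is at least $d$ exactly when size $E$ fits below the concave ceiling
$$
W_d(x)=\min\{W(x),W(x+d)\},\qquad 0\le x\le X-d.
$$
By (11) and Fubini's theorem, $G_\varphi^*(W)$ is the integral of $\bar E_\varphi(W_d)$ over $0<d<X$. The same holds for each $\varphi_i$. Integrating (18) proves (14). ∎

### 5.3 Single-peaked demand

*Proof of Theorem 5.1(i).* By (4), $W$ is convex on some interval $[0,x_1]$ and concave on $[x_1,X]$, with $x_1<X$. By Lemma 5.3 we may assume $x_1>0$. By approximating each $\varphi_i$, we may assume that $\varphi$ is regular. We construct a concave ceiling $U$ to which the problem reduces.

Use the $\varphi$-arches $B_\alpha$ from the proof of Theorem 4.1. Let $\alpha$ be the supremum of the starts whose arch has a contact in $[0,x_1]$, and put $B=B_\alpha$. Then $B$ has a contact $x_0\le x_1$, where we take $x_0=0$ if $\alpha=0$.

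Every arch $B_{\tilde\alpha}$ with $\tilde\alpha>\alpha$ has a contact in $(x_1,X]$. Its tangent there lies above $W$ on $[x_1,X]$. At an interior contact this follows from concavity of $W$, and at $X$ it follows from $W'\ge-b$.

Let $\tilde\alpha\downarrow\alpha$ along a subsequence. We obtain a contact $x_2\ge x_1$ of $B$ and a line $\Lambda$ through $(x_2,W(x_2))$. This line lies above $B$ on its base and above $W$ on $[x_1,X]$. Since $\Lambda(x_0)\ge B(x_0)=W(x_0)$, convexity gives $\Lambda\ge W$ on $[x_0,x_1]$ as well. Define
$$
U(x)=\begin{cases}\min\{a(x-\alpha),\Lambda(x)\},&\alpha\le x\le x_2,\\ W(x),&x_2\le x\le X.\end{cases}
$$
Then $U$ is a concave ceiling, $B$ fits below $U$, and $U\ge W$ on $[x_0,X]$.

For $\psi\in\mathcal C$, put
$$
\Delta(\psi)=\int_0^{x_0}W\psi(W')\,dx-\int_\alpha^{x_0}B\psi(B')\,dx .
$$
This is linear in $\psi$, and it is nonnegative by Lemma 4.3. We claim that
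$$
G^*_\psi(W)\le G^*_\psi(U)+\Delta(\psi)\quad\text{for all }\psi\in\mathcal C,\text{ with equality for }\psi=\varphi. \tag{19}
$$

Take a schedule $w$ below $W$. On $[0,x_0]$, the gains of $w$ and $B$ have the same sum as the gains of $\min\{w,B\}$ and $\max\{w,B\}$. The minimum, continued by $w$ after $x_0$, is a schedule below $U$. The maximum equals $W$ at $x_0$, so by Lemma 4.3 its gain on $[0,x_0]$ is at most that of $W$. This proves the inequality in (19).

For the equality, note that $B$ starts at the left end of $U$ and touches $U$ at $x_2$. By (O) and strict nesting, no $\varphi$-arch fitting below $U$ exceeds $B$ on $[\alpha,x_2]$. By Theorem 4.1, the optimal schedule below $U$ equals $B$ on that interval. It therefore lies below $W$. Replacing it by $W$ on $[0,x_0]$ gives a schedule whose gain is larger by $\Delta(\varphi)$. This proves (19).

Finally, (19) and Lemma 5.3 give
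$$
\rho\sum_iG^*_{\varphi_i}(W)\le G^*_\varphi(U)+\rho\Delta(\varphi)\le G^*_\varphi(W).
$$
This is (14). ∎

*Proof of Theorem 5.1(ii).* Let demand be $C_1/h$ and then $C_1$. The ceiling is a triangle with $a_1=a$ and $b_1=b$. By (7), two-valued distributions give, up to positive factors,
$$
\Phi_\lambda(r,s)=\min\left\{\frac r\lambda,\frac s{1-\lambda}\right\},\qquad 0<\lambda<1 .
$$
For $\Phi_\lambda$, the polygonal path through $(0,0)$, $(0,\lambda L)$, $(\lambda L,L)$ and $(L,L)$ has gain $\gamma L^2/2$. Direct integration gives
$$
\int_0^1\frac{\Phi_\lambda(r,s)}{\sqrt{\lambda(1-\lambda)}}\,d\lambda=4\sqrt{rs},\qquad \int_0^1\frac{d\lambda}{\sqrt{\lambda(1-\lambda)}}=\pi .
$$
A schedule that obtains the fraction $\rho_1$ for every $\lambda$ must therefore satisfy
$$
4\int(\eta-\xi)\sqrt{d\xi\,d\eta}\ge\rho_1\pi L^2/2 .
$$
Regard $f=(\eta-\xi)/2$ as a function of $(\xi+\eta)/2\in[0,L]$. It vanishes at both ends, so Wirtinger's inequality gives $\int f'^2\ge(\pi/L)^2\int f^2$. The integral above is therefore
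$$
\int_0^L2f\sqrt{1-f'^2}\ \le\int_0^L\left[\frac\pi Lf^2+\frac L\pi(1-f'^2)\right]\le\frac{L^2}{\pi}.
$$
Hence $\rho_1\le8/\pi^2$. For a random schedule, take expectations in the same inequalities. ∎

Part (ii) concerns schedules fixed independently of $F$. It does not restrict an operator who learns $F$ and then applies Theorem 4.1.

### 5.4 Arbitrary demand

**Proposition 5.4.** *For every ceiling $W$, the optimal schedule for $\varphi_0(v)=\min\{1-v/a,1+v/b\}$ obtains at least half of $G^*_\varphi(W)$ for every $\varphi\in\mathcal C$.*

*Proof.* For $\varphi_0$ we have $N(k)=\max\{1,ak,-bk\}$ and $\ell=2/(ab)$. An arch lies below the triangle with slopes $a$ and $-b$ on the same base. The apex of that triangle is $(\alpha+2E/a,\,2E)$, and the triangle fits whenever its apex lies below $W$. The map from $(\alpha,E)$ to the apex has Jacobian $2$, so (11) gives $G^*_{\varphi_0}(W)\ge\frac12\int W$. Concavity gives $\varphi\ge\varphi(0)\varphi_0$. Now apply Lemma 3.2(i). ∎

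## 6 Pricing without demand forecasts

### 6.1 The best causal guarantee

A scheme is *causal* if its operation up to time $t$ depends on the demand only up to time $t$. It may be randomized. For $\sigma\in(0,1]$, demand has *range* $\sigma$ if
$$
(1-\sigma)a\le p^*(t)\le a+\sigma b ,
$$
or equivalently $-\sigma b\le W'\le\sigma a$. Range $1$ is just assumption (A2). Define
$$
R(\sigma)=\max_{0\le\nu\le1}\nu(1-\sigma\nu)=\begin{cases}1-\sigma,&\sigma\le1/2,\\ 1/(4\sigma),&\sigma\ge1/2.\end{cases}
$$
The proportional schedule $w=\nu W$ holds the HOT queueing time at $(1-\nu)V$. It is causal and does not depend on VOTs. The ideal state is the case $\nu=1$.

**Theorem 6.1.** *Assume (A1)–(A3), and fix $C_1$, $C_2$ and $\sigma$.*

*(i) For every demand of range $\sigma$, the schedule $\nu W$ obtains at least the fraction $\nu(1-\sigma\nu)$ of the optimal gain. The choice $\nu=\min\{1,1/(2\sigma)\}$ thus guarantees $R(\sigma)$.*

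*(ii) For every $\varepsilon>0$ there are an HOV share $h$ and a two-valued $F$, with $\theta_H=\bar\theta$, such that no causal scheme guarantees $R(\sigma)+\varepsilon$ in expectation on all two-level demands of range $\sigma$. This holds even if the scheme knows $F$. For the same $h$ and $F$, the ideal state does not guarantee $1-\sigma+\varepsilon$.*

*Proof.* Since $W'/\sigma\in[-b,a]$, concavity and nonnegativity give $\varphi(\nu W')\ge(1-\sigma\nu)\varphi(0)$. Part (i) follows from Lemma 3.2(i).

For (ii), let $h\uparrow c$, so that $a\to0$. Take $\varphi$ as in (7) with $M=a^{-1/2}$. For each $Y>0$, consider the triangular ceiling that rises with slope $\sigma a$ until $x=Y$ and then falls with slope $-\sigma b$. All $o(1)$ terms below refer to $a\to0$ and are uniform in $Y$ and in the scheme.

The corner of $\varphi$ is at $v=-d$, where $d=(M-1)ab/(b+aM)\sim\sqrt a$. The triangle on $[0,Y]$ with slopes $\sigma a$ and $-d$ is a schedule. Along it $\varphi(v)=1-v/a$, so its gain equals its area. Thus
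$$
G^*_\varphi\ge(1-o(1))\,\sigma aY^2/2. \tag{20}
$$

Now take a causal scheme, and fix its random choices. The demands agree while the ceiling rises. The schedule $\tilde w$ of Lemma 3.1 therefore equals $\sigma a\,x\nu(x)$ on $[0,Y]$, for one function $\nu$ with values in $[0,1]$ that does not depend on $Y$.

After $Y$, we have $\tilde w\le\sigma aY$ and $\varphi\le M/b$ on an interval of length $aY/b$. The gain there is $o(1)\,\sigma aY^2$. Before $Y$, use $\varphi(v)\le1-v/a$. The total gain is at most
$$
\sigma a\left[\int_0^Yx\nu(x)\,dx-\frac{\sigma}{2}Y^2\nu(Y)^2+o(1)Y^2\right].
$$
By (20), a guarantee $R_1$ requires
$$
\mathbb E\left[\int_0^Yx\nu(x)\,dx-\frac\sigma2Y^2\nu(Y)^2\right]\ge(R_1-o(1))\frac{Y^2}2\qquad\text{for all }Y>0.
$$
Divide by $Y^3$ and integrate over $1\le Y\le n$. The right side becomes $\frac12(R_1-o(1))\ln n$. By Fubini's theorem, the left side is at most
$$
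\frac14+\frac12\,\mathbb E\int_1^n\frac{\nu(x)-\sigma\nu(x)^2}{x}\,dx\ \le\ \frac14+\frac12R(\sigma)\ln n .
$$
Letting $n\to\infty$ gives $R_1\le R(\sigma)+o(1)$.

Finally, $\varphi(\sigma a)=1-\sigma$. The ideal state therefore gains $(1-\sigma+o(1))\sigma aY^2/2$, and (20) proves the last statement. ∎

Thus, among guarantees valid for all HOV shares, the ideal state is a best causal target exactly when $\sigma\le1/2$. For the demand in Theorem 5.1(ii) with $\theta_H=\bar\theta$, it gains nothing, because $\varphi(a)=\varphi(-b)=0$.

### 6.2 A feedback method for implementing a schedule

A schedule $w^\circ$ prescribes the HOT queueing time $w_1^\circ=(1-c)(W-w^\circ)$. Define the tracking error $e=(w_1-w_1^\circ)/(1-c)$. Choose any constants $z_0>0$ and $\delta>0$, and set
$$
u=\zeta(e)\,w,\qquad \zeta(e)=-z_0\ln\left(1-\frac{e^+}{\delta}\right)\qquad\text{for }e<\delta. \tag{21}
$$
When $e\ge\delta$, close the HOT lanes to SOVs. As in the controller of Jin, Wang and Lou (2020), the price is linear in the time saving and does not use $F$. It is causal whenever $w^\circ$ is.

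**Theorem 6.2.** *Under (A1)–(A3), every closed-loop trajectory of (21) leaves no capacity unused and satisfies $w^\circ-\delta\le w\le w^\circ$. Its gain is at least*
$$
G_\varphi(w^\circ)-\delta X\left(z_0+\bar\theta+\max\varphi\right).
$$

*Proof.* Initially $e=0$. If $e<0$, then $w_1<V$, so $w>0$ by (2). The price is zero, hence $p=1$ and $e$ is nondecreasing. If $e>\delta$, then $w_1>0$ and $p=0$, so $e$ is nonincreasing. Therefore $0\le e\le\delta$.

If $w_1=0$ at a time in $(0,T)$, then $e=0$, $w>0$ and $p=1$. The HOT inflow is then $q\ge C_1$. Also $w_2\ge V>0$ on $(0,T)$. So no capacity is unused, $w$ is a schedule, and $e=w^\circ-w$.

On the open set $\{w>0,\ e<\delta\}$, the threshold VOT is $\zeta(e)$. Hence $w'$ attains the maximum in (8) for $k=\zeta(e)-\bar\theta$, and
$$
\varphi(w')\ge\varphi\big((w^\circ)'\big)+(\zeta(e)-\bar\theta)\,e' .
$$
Put $\Psi(e)=-\int_e^\delta(\zeta(s)-\bar\theta)\,ds$, so that $|\Psi|\le\delta(z_0+\bar\theta)$. On each component of the open set, $w\Psi(e)$ vanishes at both ends. Integration by parts gives
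$$
\int w\,(\zeta(e)-\bar\theta)\,e'\,dx=-\int w'\,\Psi(e)\,dx .
$$
Outside the open set, almost everywhere either $w=0$ or $w'=(w^\circ)'$. Since $|w'|\le1$, we obtain
$$
G_\varphi(w)\ge\int_0^Xw\,\varphi\big((w^\circ)'\big)\,dx-\delta X(z_0+\bar\theta).
$$
The bound $w\ge w^\circ-\delta$ completes the proof. ∎

## 7 Numerical example

Let one lane out of four be a HOT lane, and let $h=1/5$. Then $a=1/16$ and $b=15/16$. Demand is first $1.2C$ and then $0.625C$, so $W$ is a triangle with $a_1=5/96$ and $b_1=3/16$. Suppose that one SOV in sixteen has a high VOT, the rest share a low VOT, and $\theta_H=\bar\theta$. After normalization, $\varphi=\varphi_0$.

The arches are trapezoids of height $E$ whose flat top has length $E(1/a+1/b)$. Put
$$
\omega=\frac{1/a+1/b}{1/a_1+1/b_1}=\frac{16}{23}.
$$
Theorem 4.1 gives $w^*=\min\{W,\ \max W/(1+\omega)\}$. The optimal operation follows the ideal state early and late in the peak. In between, it holds the time saving constant and lets the HOT queueing time reach $41\%$ of the largest untolled delay. The gains follow in closed form from (5), (11) and Lemma 5.2.

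| Schedule | Information used | Gain divided by $\int W$ | Share of optimal gain |
|---|---|---|---|
| Ideal state | current state | $1-\omega$ | 52% |
| Proportional, $\nu=3/5$ | current state and range $\sigma=5/6$ | $\nu(1-\nu\omega)$ | 59% |
| Sine schedule (17) | demand forecast | $\rho(1-\omega/2)$ | 90% |
| Envelope $w^*$ | demand forecast and VOTs | $1/(1+\omega)$ | 100% |

A larger $\theta_H$ adds a constant to $\varphi$ and favors the ideal state.

## 8 Conclusion

For a single bottleneck under (A1)–(A3), we found the socially optimal operation of HOT lanes with heterogeneous VOTs and time-varying demand. Most of its benefit does not require knowledge of VOTs: for known single-peaked demand, one schedule obtains $8/\pi^2$ of the optimal gain for every distribution. Lack of a forecast can cost more, since the best guarantee over all demands and HOV shares then falls to $1/4$. The usual free-flow target attains the best causal guarantee when the range of demand is at most $1/2$. For wider ranges, a controlled HOT queue gives a better guarantee.

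The following questions remain open.

- For known demand with several peaks, the best constant lies between $1/2$ and $8/\pi^2$.
- The bound in Theorem 6.1(ii) is approached as the HOV share tends to the HOT capacity share. For a fixed HOV share, a causal scheme may do better.
- The model has no capacity drop, departure-time choice or value of reliability. Each would change the cost of allowing a HOT queue.
- A time-varying HOV share or VOT distribution breaks the scaling that produces the arches, and needs a different description of the optimum.
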